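\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}

\title{On equivalence between linear-chain conditional random fields and their Bayesian classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hidden Markov chains (HMCs) and basic linear-chain conditional random fields (CRFs) define the same posterior distributions, and hence the same Bayesian classifiers. We study the converse question: do two models which output the same labels have the same posterior distribution? For independent labels the answer is no. For homogeneous chains and the maximum posterior mode classifier, we prove an all-or-nothing alternative. For a generic CRF, either the classifier reduces to a finite sliding window, shared by an open set of CRFs, or its hard decisions determine the whole posterior distribution, up to the names of unused labels. This holds outside a meagre set for any number of labels, and outside a Lebesgue null set for two labels. For rich vocabularies the second case holds almost everywhere, for any number of labels. A CRF can then minimize the mean number of errors only if all its probabilities are correct.
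\end{abstract}

\section{Introduction}

Let $X_{1:N}=(X_1,\dots,X_N)$ be a hidden sequence of labels from $\Omega=\{1,\dots,k\}$, and let $Y_{1:N}=(Y_1,\dots,Y_N)$ be an observed sequence of symbols from a finite set $\Lambda$. Both sets have at least two elements. Three objects are involved in recovering the labels: a joint distribution $p(x_{1:N},y_{1:N})$, a posterior distribution $p(x_{1:N}|y_{1:N})$, and a classifier $y_{1:N}\mapsto\hat x_{1:N}$. Each one determines the next.

The relation between the first two is understood for basic chains. \citet{azeraf2021,azeraf2023} proved that every basic linear-chain conditional random field (CRF) \citep{lafferty2001} is the posterior distribution of a hidden Markov chain (HMC); see also \citep{smith2007}. They call two models equivalent when their posteriors coincide, and they observe that equivalent models have the same maximum posterior mode (MPM) classifier, which is the one minimizing the mean number of wrong labels. A user, however, often sees only the classifier. It is thus natural to ask whether equivalence is also necessary for two models to process data identically.

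One would expect it not to be. Multiplying all potentials by a positive constant changes the probabilities, but it changes neither the decisions of a logistic regression nor the Viterbi path of a CRF. Naive Bayes can be optimal for classification with very wrong probabilities \citep{domingos1997}. For binary Markov chains in noise, there are whole regions of parameters in which the optimal decision is to copy the current observation \citep{devore1974,ordentlich2006}.

We show that, for generic chains, such finite-window rules are the only obstruction. Call a CRF \emph{local} if it shares an optimal sliding-window rule with all nearby CRFs. Call it \emph{rigid} if every CRF with the same MPM decisions has the same posterior, up to the names of unused labels. This is the equivalence of the title. We prove the following.
\begin{enumerate}[label=(\alph*)]
\item For all $\Omega$ and $\Lambda$, outside a meagre set, every CRF is local or rigid. For two labels the same holds outside a Lebesgue null set.
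\item For all $\Omega$ and $\Lambda$, almost every CRF having a nondegenerate tie between its two best labels, at even one bi-infinite observation sequence, is rigid.
\item Almost every CRF with a sufficiently rich vocabulary is rigid.
\end{enumerate}
The competing CRF is homogeneous but otherwise arbitrary: it need be neither generic nor close to the given one.

Classical identifiability theorems start from the law of the observations \citep{allman2009}, which a CRF does not specify. The closest result we know is the inverse filtering theorem of \citet{mattila2020}, which identifies an HMC from numerical values of its filter. Here only the winning label is available. Moreover, the alphabet is finite, so one cannot locate a decision boundary by moving an input continuously, as in model extraction \citep{tramer2016}.

The proof uses a near tie as a balance. A word repeated $m$ times on the left and another repeated $n$ times on the right have influences of orders $\rho^m$ and $\sigma^n$, and the decision tells which is larger. This reveals $\log\rho/\log\sigma$, where $\rho$ and $\sigma$ are ratios of eigenvalues. Such a quotient of logarithms appears as a conjugacy invariant in \citep{palis1978}. We then recover the matrices from these spectral data with theorems of \citet{benoist1997,benoist2000}, following an idea used for length spectra by \citet{dalbo2000}. The main work is to show that suitable balances exist generically for all pairs of words, and that no degenerate competitor can imitate them.

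\section{Linear-chain CRF and MPM classifier}

\subsection{Bayesian classifiers}

A CRF is a point $\theta=(V,U,S,E)$ of a Euclidean space. It defines, for every $N$,
\begin{align}
p_\theta(x_{1:N}|y_{1:N})=\frac1{\kappa(y_{1:N})}\exp\Big[S(x_1)+\sum_{n=1}^{N-1}V(x_n,x_{n+1})+\sum_{n=1}^NU(x_n,y_n)+E(x_N)\Big]. \label{crf}
\end{align}
This includes the posterior of every homogeneous HMC with positive parameters. Two CRFs are \emph{equivalent} if they give the same distribution (\ref{crf}) for all $N$ and $y_{1:N}$. The MPM decision at position $n$ is the smallest label maximizing $p_\theta(x_n|y_{1:N})$.

Put
\[
T=\big(e^{V(a,b)}\big)_{a,b},\qquad D_y=\operatorname{diag}\big(e^{U(a,y)}\big)_a,\qquad A_y=T^\top D_y,\qquad B_y=TD_y .
\]
For a word $u=u_1\dots u_m$, put $A_u=A_{u_1}\cdots A_{u_m}$ and $B_u=B_{u_1}\cdots B_{u_m}$. We identify proportional nonnegative vectors, so these matrices act on the probability simplex $\Sigma\subset\mathbb R^k$.

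A sequence with a marked position $n$ is written $(\xi,o,\eta)$, where $o=y_n$ and the contexts $\xi=y_{n-1}\dots y_1$ and $\eta=y_{n+1}\dots y_N$ are read outwards. The forward and backward messages are $\alpha(\xi)=A_\xi e^S$ and $\beta(\eta)=B_\eta e^E$. The posterior log-odds of $a$ against $b$ at the marked position are $L_{ab}(\alpha(\xi),o,\beta(\eta))$, where
\begin{align}
L_{ab}(\alpha,o,\beta)=\log\frac{\alpha_a}{\alpha_b}+U(a,o)-U(b,o)+\log\frac{\beta_a}{\beta_b}. \label{odds}
\end{align}
We say that $a$ \emph{wins} if $L_{ab}>0$ for all $b\ne a$, and is \emph{maximal} if $L_{ab}\ge0$ for all $b$.

By Lemma 1 below, the messages extend continuously to infinite contexts, where they do not depend on $S,E$. Let $K_-,K_+\subset\Sigma$ be the compact sets of forward and backward messages of infinite contexts. We write $L_{ab}(\mathbf y)$ for the log-odds at a bi-infinite sequence $\mathbf y=(\xi,o,\eta)$, marked at position $0$. A \emph{tie} is a bi-infinite $\mathbf y$ at which no label wins. It is \emph{simple} if exactly two labels $a,b$ are maximal and $\nabla_\theta L_{ab}(\mathbf y)\neq0$.

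\subsubsection*{Definition}
\begin{enumerate}[label=(\roman*)]
\item $\theta$ is \emph{local} if there are $R$ and a function of $y_{-R:R}$ which returns a maximal label for every bi-infinite $\mathbf y$ and every CRF in a neighbourhood of $\theta$.
\item A CRF $\theta'$ \emph{imitates} $\theta$ if, for some $R$, their MPM decisions agree on all finite sequences $(\xi,o,\eta)$ with $|\xi|,|\eta|\ge R$.
\item $\theta$ is \emph{rigid} if every CRF imitating it becomes equivalent to it after a permutation of the labels. The permutation must fix every label which wins for $\theta$ at some bi-infinite sequence.
\end{enumerate}

\subsection{Forward and backward matrices}

We need four preliminary lemmas. The first is a form of the usual forgetting and analyticity properties; compare \citep{han2006}.

\subsubsection*{Lemma 1}
Every CRF has a complex neighbourhood on which the functions $\theta\mapsto L_{ab}(A_P\alpha,o,B_Q\beta)$, for nonempty words $P,Q$ and $\alpha,\beta\in\Sigma$, are holomorphic and uniformly bounded. Changing $\alpha,\beta$, or changing $P,Q$ beyond their first $n$ letters, changes these functions by at most $C\gamma^n$, where $\gamma<1$ and $n\le|P|,|Q|$. In particular $L_{ab}(\mathbf y)$ is analytic in $\theta$ and, as a holomorphic function, continuous in $\mathbf y$. For $a\ne b$ it tends to $+\infty$ when a large constant is added to $U(a,\cdot)$.

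\subsubsection*{Proof}
Use the coordinates $x=\log\alpha$ modulo constants, with the norm $\max|x_i-x_j|$. The sets $A_y\Sigma$ lie in a ball. On this ball the Jacobian of $x\mapsto\log(A_ye^x)$ is a stochastic matrix with entries bounded below, so it strictly contracts the norm, also on complex vectors. By continuity the contraction persists on a thin convex complex neighbourhood of the ball. This neighbourhood is mapped into itself for complex parameters close enough to the given one. The same holds for $B_y$, and iteration gives the estimates. Finally, $|L_{ab}(\mathbf y)-U(a,o)+U(b,o)|\le2(\max V-\min V)$. \hfill$\square$

\medskip
A \emph{fractional-linear} function is a quotient of two linear forms, with denominator positive on $\Sigma$. For fixed $a\ne b$ put
\[
F_P(\alpha)=\log\frac{(A_P\alpha)_a}{(A_P\alpha)_b},\qquad G_Q(\beta)=\log\frac{(B_Q\beta)_a}{(B_Q\beta)_b},
\]
and let $\delta_-(P)$ and $\delta_+(Q)$ be the oscillations of these functions on $\Sigma$. The sign $\asymp$ means that a ratio stays between two positive constants.

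\subsubsection*{Lemma 2}
Let $T$ be invertible. Then $0<\delta_-(P)\le C\gamma^{|P|}$, and $\delta_-(Py)\asymp\delta_-(P)$ for $y\in\Lambda$. If $|P_j|\to\infty$ and $\alpha_j\in\Sigma$, a subsequence of $(F_{P_j}-F_{P_j}(\alpha_j))/\delta_-(P_j)$ converges uniformly to a nonconstant fractional-linear function. The same holds for $G$ and $\delta_+$.

\subsubsection*{Proof}
Normalize rows $a$ and $b$ of $A_P$ to probability vectors $\ell,\ell'$. They are distinct and lie in a fixed compact subset of the open simplex. Up to a constant,
\[
F_P(\alpha)=\log\big(1+(\ell-\ell')\alpha/\ell'\alpha\big),
\]
so $\delta_-(P)\asymp\|\ell-\ell'\|$. Right multiplication by $A_y$ induces a bi-Lipschitz map of the simplex, which gives $\delta_-(Py)\asymp\delta_-(P)$. The upper bound is in Lemma 1. Now extract limits of $\ell'$, of $(\ell-\ell')/\delta_-(P_j)$ and of $\alpha_j$. The first has sum one, while the second is nonzero with sum zero. Their quotient is therefore not constant. \hfill$\square$

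\medskip
Given $\mathbf y=(\xi,o,\eta)$, we say that prefixes $P_j$ of $\xi$ and $Q_j$ of $\eta$, with lengths tending to infinity, are \emph{matched} if $\delta_-(P_j)\asymp\delta_+(Q_j)=:\Delta_j$. By Lemma 2, prefixes prescribed on one side can always be matched on the other. Along a subsequence we have, uniformly on $\Sigma^2$,
\begin{align}
\frac{L_{ab}(A_{P_j}\alpha,o,B_{Q_j}\beta)-L_{ab}(\mathbf y)}{\Delta_j}\longrightarrow f(\alpha)+g(\beta). \label{zoom}
\end{align}
Here $f,g$ are nonconstant and fractional-linear. They vanish at the limits of the messages of the tails of $\xi,\eta$ which follow $P_j,Q_j$.

Next, let $\mathbf G$ be a Zariski connected reductive real algebraic group. Its Jordan projection $\lambda$ takes values in a Cartan subspace $\mathfrak a=\mathfrak a_z\oplus\mathfrak a_s$, the sum of a central and a semisimple part. In any algebraic representation, the logarithms of the moduli of the eigenvalues of $g$ are the values at $\lambda(g)$ of finitely many linear forms, the weights. An element is \emph{loxodromic} if $\lambda(g)$ is interior to the Weyl chamber. In $\mathrm{PGL}_k$ this means that its eigenvalues have distinct moduli, and so are real.

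\subsubsection*{Lemma 3}
Let $\Gamma$ be a Zariski dense subsemigroup of $\mathbf G(\mathbb R)$. Take finitely many linear forms on $\mathfrak a$, none identically zero on $\mathfrak a_s$. Then $\Gamma$ contains a loxodromic $g$ such that none of them vanishes at $\lambda(g)$.

\subsubsection*{Proof}
We use two results of \citet{benoist1997,benoist2000}; see also the chapters on loxodromic elements and on the Jordan projection in \citep{bq2016}. They are usually stated for semisimple groups, and they carry over because the $\mathfrak a_z$-component of $\lambda$ is additive.
\begin{itemize}
\item $\Gamma$ contains loxodromic elements, and the vectors $\lambda(gh)-\lambda(g)-\lambda(h)$, with $g,h,gh\in\Gamma$ loxodromic, generate a dense subgroup of $\mathfrak a_s$.
\item Given loxodromic $g_1,\dots,g_m\in\Gamma$, there are $v_i\in\Gamma$ such that, when all $n_i$ are large, $g_1^{n_1}v_1\cdots g_m^{n_m}v_m$ is loxodromic with Jordan projection $\sum n_i\lambda(g_i)+O(1)$. This is the product estimate behind the convexity of the limit cone.
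\end{itemize}
By the first, each form is nonzero at some $\lambda(g_i)$ with $g_i$ loxodromic. Choose positive integers $n_i$ such that no form vanishes at $\sum n_i\lambda(g_i)$, multiply them by a large integer, and apply the second. \hfill$\square$

\medskip
Call $\theta$ \emph{separated} if $T$ is invertible and, for some symbols $y,y'$, the numbers $d_a=U(a,y')-U(a,y)$ are distinct. Call it \emph{regular} if moreover $d_1-d_k,\dots,d_{k-1}-d_k$ are linearly independent over $\mathbb Q$. Separated CRFs form a dense open set. Nonregular CRFs form a set which is both null and meagre.

A word $u$ is \emph{$A$-split} if $A_u$ has eigenvalues $\lambda_1>\dots>\lambda_k>0$. If $\ell_i$ are the corresponding left eigenvectors, put
\[
\rho_u=\lambda_2/\lambda_1,\qquad \varphi_u=\ell_2/\ell_1,\qquad \alpha_u=\alpha(uuu\dots).
\]
We normalize $\varphi_u$, up to sign, by $\max_\Sigma|\varphi_u|=1$. Then $\varphi_u(A_u\alpha)=\rho_u\varphi_u(\alpha)$ and $\varphi_u(\alpha_u)=0$. For a \emph{$B$-split} word $w$, define $\sigma_w,\psi_w,\beta_w$ from $B_w$ in the same way.

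\subsubsection*{Lemma 4}
\begin{enumerate}[label=(\roman*)]
\item If $\theta$ is separated, $K_-$ and $K_+$ each span $\mathbb R^k$.
\item If $\theta$ is regular, the semigroups $\{A_u\}$ and $\{B_w\}$ are Zariski dense in $\mathrm{PGL}_k$. Hence split words of both kinds exist, and $K_\pm$ are Zariski dense in projective space.
\item If $\theta$ is regular, every word is a prefix of a $B$-split word $w$ such that $\psi_w$ takes both signs on $K_+$.
\end{enumerate}

\subsubsection*{Proof}
We treat the matrices $B_y$, the other side being identical.

(i) The span of $K_+$ is invariant under $B_y^{-1}B_{y'}=\operatorname{diag}(e^{d_a})$. It is thus a coordinate subspace, and it contains a positive vector.

(ii) The Zariski closure is a group; consider its preimage in $\mathrm{GL}_k(\mathbb C)$. By regularity, $\operatorname{diag}(e^{d_a})$ and the scalars generate a Zariski dense subgroup of the diagonal group. So the preimage contains the diagonal group, and then also $T$. Its Lie algebra is stable under diagonal conjugation, and hence contains every matrix unit $E_{lj}$ which occurs with nonzero coefficient in one of its elements. It contains $TE_{ii}T^{-1}$, whose $(l,j)$ entry is $T_{li}(T^{-1})_{ij}$. For every $l,j$ this is nonzero for some $i$. The Lie algebra is therefore $\mathfrak{gl}_k$. Squares of loxodromic elements give split words, and $K_+$ contains an orbit of the semigroup.

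(iii) Take a split word $w_0$. For $i<k$, let $\Pi_i$ be the rank one spectral projector of $\wedge^iB_{w_0}$ for its largest eigenvalue. By Zariski density there is a word $v$ with the given prefix such that all $\operatorname{tr}((\wedge^iB_v)\Pi_i)$ are nonzero and $\psi_{w_0}(B_v\beta_{w_0})$ is neither the minimum nor the maximum of $\psi_{w_0}$ on $K_+$.

After rescaling, $\wedge^iB_{vw_0^n}$ tends to $(\wedge^iB_v)\Pi_i$, so it has a simple dominant eigenvalue for large $n$. Thus $w=(vw_0^n)^2$ is split. Dominant eigenvectors converge: $\beta_w\to B_v\beta_{w_0}$, and the directions of $\ell_1$ and $\ell_1\wedge\ell_2$ tend to those of $w_0$. Up to scaling, $\psi_w$ therefore tends to $\psi_{w_0}-\psi_{w_0}(B_v\beta_{w_0})$. Since $B_v\beta_{w_0}\in K_+$, this function takes both signs on $K_+$. \hfill$\square$

\subsection{Decisions near a tie}

We now define the balances mentioned in the Introduction. A \emph{test} is a tuple $\iota=(u,w,\alpha_0,\beta_0,\varepsilon)$ made of two words, two rational points of $\Sigma$ and a positive rational number. There are countably many tests.

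Suppose that $u$ is $A$-split and $w$ is $B$-split for $\theta$. We say that $\theta$ \emph{passes} the test if there are labels $a\ne b$, a symbol $o$, words $P,Q$ longer than $1/\varepsilon$, and a real $c$ with $\rho_u/2<|c|<2$, such that the function
\[
\Phi(\alpha,\beta)=c\,\big(\varphi_u(\alpha)-\varphi_u(\alpha_0)\big)+\psi_w(\beta)-\psi_w(\beta_0)
\]
has the following property for all $\alpha,\beta\in\Sigma$:
\begin{align}
\text{at }(A_P\alpha,o,B_Q\beta),\quad a\text{ wins if }\Phi(\alpha,\beta)\ge\varepsilon,\quad b\text{ wins if }\Phi(\alpha,\beta)\le-\varepsilon. \label{test}
\end{align}
The signs chosen for $\varphi_u,\psi_w$ do not matter. Being split is an open condition on $\theta$, and so is passing, by compactness of $\Sigma$. Let $\mathcal N_\iota$ be the set of CRFs for which $u,w$ are split and the test fails. A CRF is \emph{good} if it is regular and lies in no $\mathcal N_\iota$.

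Tests will be passed by slightly moving the parameter. A line $(\theta_t)$ of CRFs has a \emph{crossing} at $t=0$ if there are labels $a\ne b$, a symbol $o$, words $P_j,Q_j$ with lengths tending to infinity, positive numbers $r_j\to0$, and a function
\[
H(s,\alpha,\beta)=h(s)+f(\alpha)+g(\beta)\quad\text{on }[-1,1]\times\Sigma^2,
\]
with $h$ continuous and $f,g$ nonconstant fractional-linear, such that:
\begin{enumerate}[label=(C\arabic*)]
\item for each $\varepsilon'>0$ and all large $j$, under $\theta_{r_js}$, the winner at $(A_{P_j}\alpha,o,B_{Q_j}\beta)$ is $a$ whenever $H(s,\alpha,\beta)\ge\varepsilon'$, and is $b$ whenever $H(s,\alpha,\beta)\le-\varepsilon'$;
\item for some $(\alpha,\beta)\in K_-\times K_+$, computed at $\theta_0$, the function $H(\cdot,\alpha,\beta)$ takes both signs.
\end{enumerate}

\subsubsection*{Lemma 5}
Suppose that $\theta_0\in\mathcal N_\iota$ is regular and that $(\theta_t)$ has a crossing at $0$. Then $0$ is not a Lebesgue density point of $\{t:\theta_t\in\mathcal N_\iota\}$. In particular it is not an interior point.

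\subsubsection*{Proof}
Matrices are taken at $\theta_0$ unless stated otherwise. Take long prefixes $v_1,v_2$ of the contexts in (C2), so that $H(\cdot,\alpha,\beta)$ takes both signs for all $(\alpha,\beta)\in A_{v_1}\Sigma\times B_{v_2}\Sigma$.

Write $f=\ell/\ell'$, and let $e_2$ be the second right eigenvector of $A_u$. Since $\ell\wedge\ell'\ne0$, Zariski density allows us to extend $v_1$ so that $(\ell\wedge\ell')(A_{v_1}\alpha_u,A_{v_1}e_2)\neq0$. Extend $v_2$ similarly. Expanding in eigenvectors gives, uniformly on $\Sigma$,
\begin{align*}
f(A_{v_1u^m}\alpha)&=f(A_{v_1}\alpha_u)+\rho_u^m\big(C_1\varphi_u(\alpha)+o(1)\big),\\
g(B_{v_2w^n}\beta)&=g(B_{v_2}\beta_w)+\sigma_w^n\big(C_2\psi_w(\beta)+o(1)\big),
\end{align*}
with $C_1C_2\ne0$. Put $\mu=C_2\sigma_w^n$ and $c=C_1\rho_u^m/\mu$. We can fix $m,n$ so large, with $\rho_u\le|c|\le1$, that
\[
\big|H(s,A_{v_1u^m}\alpha,B_{v_2w^n}\beta)-\tilde h(s)-\mu\Phi(\alpha,\beta)\big|<|\mu|\varepsilon/4 ,
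\]
where $\tilde h(s)=H(s,A_{v_1u^m}\alpha_0,B_{v_2w^n}\beta_0)$. The continuous function $\tilde h$ takes both signs, so $|\tilde h|<|\mu|\varepsilon/4$ on an interval $I\subset[-1,1]$ of positive length.

As $j\to\infty$, the matrices of the fixed words $v_1u^m,v_2w^n$ and the quantities $\rho_u,\varphi_u,\psi_w$, computed at $\theta_{r_js}$, converge uniformly to their values at $\theta_0$. Apply (C1) with $\varepsilon'=|\mu|\varepsilon/4$. For large $j$ and all $s\in I$, the CRF $\theta_{r_js}$ passes the test with $P=P_jv_1u^m$ and $Q=Q_jv_2w^n$, the two labels being exchanged if $\mu<0$. So a fixed proportion of $[-r_j,r_j]$ lies outside $\{t:\theta_t\in\mathcal N_\iota\}$. \hfill$\square$

\subsubsection*{Lemma 6}
\begin{enumerate}[label=(\roman*)]
\item Let $\theta_0$ be regular, with a simple tie $\mathbf y$ between $a$ and $b$. Every line along which $L_{ab}(\mathbf y)$ has nonzero derivative at $\theta_0$ has a crossing there.
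\item Every open ball containing no local CRF contains a regular CRF at which some line has a crossing.
\item Let $k=2$, let $\theta_0$ be regular, and let the numbers $h_y=U(1,y)-U(2,y)$ be distinct. Suppose there is a tie $(\xi,o,\eta)$ with $\xi$ or $\eta$ not eventually periodic. Then the line obtained by adding $t$ to $U(1,\cdot)$ has a crossing at $0$.
\end{enumerate}

\subsubsection*{Proof}
(i) Let $c_0\ne0$ be the derivative. Take matched prefixes satisfying (\ref{zoom}), and put $r_j=C\Delta_j$. By Lemma 1 and Cauchy's estimates, the derivative in $t$ of $L_{ab}(A_{P_j}\alpha,o,B_{Q_j}\beta)$ is $c_0+o(1)$, uniformly in $\alpha,\beta$ and $|t|\le r_j$. Hence, under $\theta_{r_js}$,
\begin{align}
L_{ab}(A_{P_j}\alpha,o,B_{Q_j}\beta)/\Delta_j\longrightarrow H=Cc_0s+f(\alpha)+g(\beta). \label{cross}
\end{align}
The other labels remain nonmaximal, so (C1) holds. For large $C$, (C2) holds too.

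\medskip
(ii) Shrink the ball so that all its CRFs are separated. Suppose first that there is no $\mathbf y$ at which two CRFs of the ball have different winners. For each $\mathbf y$ the CRFs having a winner are dense, by Lemma 1. Their common winner is therefore maximal throughout the ball. It is a locally constant function of $\mathbf y$, since it wins for some CRF. By compactness it depends on a finite window. Then the CRFs of the ball are local, a contradiction.

So two CRFs of the ball have different winners at some $\mathbf y$. After a small perturbation both are regular, and all $L_{ab}(\mathbf y)$ with $a\ne b$ are nonzero for both. These properties persist for $\mathbf y$ in an open set $\mathcal C$. Join the two CRFs by a segment $(\theta_t)$. All but countably many of its points are regular.

\emph{A minimal switch.} For each $\mathbf y\in\mathcal C$, the functions $t\mapsto L_{ab}(\mathbf y)$ have finitely many zeros. So there is a time $\tau$ such that the winners just before and just after $\tau$ differ. Let $M$ be the set of maximal labels at time $\tau$. For $a\neq b$ in $M$, let $d_{ab}\ge1$ be the order of the zero of $L_{ab}(\mathbf y)$ at $\tau$. Choose $(\mathbf y,\tau)$ minimizing $\sum d_{ab}$.

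For $\mathbf y'$ close to $\mathbf y$, the winner still changes at some time $\tau(\mathbf y')$ close to $\tau$, and the maximal labels at that time belong to $M$. By Hurwitz's theorem, $L_{ab}(\mathbf y')$ has exactly $d_{ab}$ zeros, with multiplicity, in a small complex disc about $\tau$. Minimality forces all of them to be at $\tau(\mathbf y')$, for all pairs in $M$. Thus, near $(\tau,\mathbf y)$,
\begin{align}
L_{ab}(\mathbf y')=(t-\tau(\mathbf y'))^{d_{ab}}Z_{ab}(t,\mathbf y'),\qquad a\ne b\text{ in }M, \label{factor}
\end{align}
where $\tau(\cdot)$ and $Z_{ab}$ are continuous and $Z_{ab}\neq0$.

The function $\tau(\cdot)$ is constant on no open set. Otherwise, at some separated CRF, some $F_P$ would be constant on $K_-$, against Lemmas 2 and 4(i). By Baire's theorem, $\tau(\cdot)$ takes uncountably many values. Changing $\mathbf y$ and translating $t$, we may assume that $\tau(\mathbf y)=0$ and that $\theta_0$ is regular.

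\emph{The zeros are simple.} Fix a pair in $M$, write $d=d_{ab}$ and $\mathbf y=(\xi,o,\eta)$, and take matched prefixes satisfying (\ref{zoom}). By Lemma 4(i) there are infinite $\xi^*,\eta^*$ with $f(\alpha(\xi^*))\ne0$ and $g(\beta(\eta^*))\neq0$. Put
\[
\mathbf y_1=(P_j\xi^*,o,\eta),\qquad \mathbf y_2=(\xi,o,Q_j\eta^*),\qquad \mathbf y_3=(P_j\xi^*,o,Q_j\eta^*).
\]
By (\ref{zoom}) and (\ref{factor}) at $t=0$, the numbers $\tau(\mathbf y_i)/\Delta_j^{1/d}$ converge along a subsequence to limits $\tau_i$, with $\tau_1\tau_2\ne0$. By (\ref{odds}), we have $L_{ab}(\mathbf y)+L_{ab}(\mathbf y_3)=L_{ab}(\mathbf y_1)+L_{ab}(\mathbf y_2)$ for all $t$. Substitute $t=\Delta_j^{1/d}s$, divide by $\Delta_j$, and pass to the limit:
\[
s^d+(s-\tau_3)^d=(s-\tau_1)^d+(s-\tau_2)^d .
\]
If $d\ge2$, this gives $\tau_3=\tau_1+\tau_2$ and $\tau_3^2=\tau_1^2+\tau_2^2$, so $\tau_1\tau_2=0$. Hence $d=1$.

\emph{The crossing.} Let $a,b$ now be the winners at $\mathbf y$ on the two sides of $t=0$. Match the prefixes for this pair. The computation in (i) gives (\ref{cross}) and (C2).

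For another pair $a',b'$ in $M$, (\ref{factor}) gives $L_{a'b'}(\mathbf y')=(c_{a'b'}+o(1))L_{ab}(\mathbf y')$ as $(t,\mathbf y')\to(0,\mathbf y)$, with $c_{a'b'}\ne0$. By Lemmas 2 and 4(i), oscillations on $\Sigma$ are comparable to oscillations on $K_\pm$. So the prefixes are also matched for $a',b'$, at the same scale $\Delta_j$, and $L_{a'b'}/\Delta_j$ has a limit of the form (\ref{cross}) along a subsequence. This limit equals $c_{a'b'}H$ on $[-1,1]\times K_-\times K_+$, and hence everywhere, by Zariski density.

Where $|H|\geq\varepsilon'$ and $j$ is large, the ranking of the labels of $M$ therefore depends only on the sign of $H$. It is their ranking at $\mathbf y$ on the corresponding side of $t=0$. Labels outside $M$ remain nonmaximal. This proves (C1).

\medskip
(iii) Suppose that $\eta$ is not eventually periodic; the other case is symmetric. In the coordinate $x=\log(\beta_1/\beta_2)$, the matrix $B_y$ acts by $x\mapsto\chi(h_y+x)$, with $\chi$ strictly monotone. Let $m_-<m_+$ be the extreme points of $K_+$. Let $x_n$ be the message of $\eta_{n+1}\eta_{n+2}\dots$, so that $x_{n-1}=\chi(h_{\eta_n}+x_n)$.

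Assume that all limit points of $(x_n)$ lie in $\{m_-,m_+\}$. For large $n$, $h_{\eta_n}+x_n$ is then close to $\max h+m_+$ or to $\min h+m_-$. So either $h_{\eta_n}=\max h$ and $x_n$ is near $m_+$, or $h_{\eta_n}=\min h$ and $x_n$ is near $m_-$. One case persists if $\chi$ increases, and the two cases alternate if $\chi$ decreases. Thus $\eta$ is eventually periodic, a contradiction.

We can therefore choose $Q_j$ whose tail messages converge to a point of $(m_-,m_+)$, and match $P_j$. In (\ref{zoom}), the monotone function $g$ takes both signs on $K_+$, and $f$ vanishes at a point of $K_-$. So $f+g$ takes both signs on $K_-\times K_+$.

By Lemma 1, $L_{12}(\xi,o,\eta)\sim c_0t^d$ for some $c_0\ne0$ and $d\ge1$. Put $r_j=(C\Delta_j)^{1/d}$. By Lemma 2, $r_j(|P_j|+|Q_j|)\to0$. We have
\[
e^{F_P(\alpha)-F_P(\alpha')}-1=\frac{\det A_P\,\det(\alpha,\alpha')}{(A_P\alpha)_2\,(A_P\alpha')_1},
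\]
and replacing $\theta_0$ by $\theta_t$ multiplies the right side by $e^{O(|t||P|)}$. The same holds for $G_Q$, and the tail messages change by $o(1)$. So (\ref{zoom}) remains valid under $\theta_t$, uniformly for $|t|\le r_j$. This gives (C1) with $H=Cc_0s^d+f+g$. For (C2), take $C$ large, choose a point of $K_-\times K_+$ where $f+g$ has the sign opposite to $c_0$, and compare $s=0$ with $s=1$. \hfill$\square$

\subsection{Equivalence between a linear-chain CRF and its classifier}

It remains to show that good CRFs are rigid. We first pass from eigenvalues to matrices.

\subsubsection*{Lemma 7}
Let $\theta$ be regular, let $z$ be a nonempty word, and let $(A'_y)_{y\in\Lambda}$ be real $k\times k$ matrices. Let $W\neq0$ be a subspace with $A'_uW=W$ for all words $u$ beginning with $z$. Suppose there is a finite set $\mathcal E\subset(0,\infty)$ with the following property. For every $A$-split $u$ beginning with $z$, some eigenvalue of $A'_u|_W$ has modulus $\rho_u^\nu$ times the spectral radius of $A'_u|_W$, with $\nu\in\mathcal E$.

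Then there are an invertible matrix $J$ and nonzero scalars $s_y$ such that $A'_y=s_yJA_yJ^{-1}$ for all $y$.

\subsubsection*{Proof}
Let $W^{ss}$ be the direct sum of the composition factors of $W$ under the semigroup of words beginning with $z$. Passing to $W^{ss}$ preserves eigenvalues. Let $\mathbf G$ be the Zariski closure of the pairs $(A_u,A'_u)$ in $\mathrm{PGL}_k\times\mathrm{GL}(W^{ss})$. By Lemma 4 it projects onto $\mathrm{PGL}_k$. It has the faithful semisimple representation $\mathfrak{sl}_k\oplus W^{ss}$, so its identity component $\mathbf G^\circ$ is reductive. Its Lie algebra is thus $\mathfrak g_1\oplus\mathfrak g_2$, where $\mathfrak g_2$ is the kernel of the projection and $\mathfrak g_1\simeq\mathfrak{sl}_k$ is the unique simple ideal not contained in $\mathfrak g_2$. The pairs lying in $\mathbf G^\circ$ form a Zariski dense subsemigroup of $\mathbf G^\circ$.

Let $\epsilon_1,\dots,\epsilon_k$ be the usual coordinates on the Cartan subspace of $\mathfrak g_1$, so that $\log\rho_u$ is the value of $\epsilon_2-\epsilon_1$ at the Jordan projection. Suppose that $\mathfrak g_1$ acts trivially on $W^{ss}$. Then none of the forms
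\[
\omega-\omega'-\nu(\epsilon_2-\epsilon_1),\qquad \omega,\omega'\text{ weights of }W^{ss},\quad\nu\in\mathcal E,
\]
vanishes on that Cartan subspace. Lemma 3 gives a loxodromic word $u$ at which all of them are nonzero. The split word $u^2$ contradicts the hypothesis.

So $\mathfrak{sl}_k$ acts nontrivially on a space of dimension at most $k$. The action must be the standard representation or its dual, and $W=W^{ss}=\mathbb R^k$. Each pair $(A_u,A'_u)$ normalizes $\mathfrak g_1$. By Schur's lemma there is $J$ such that either $A'_u\propto JA_uJ^{-1}$ for all $u$ beginning with $z$, or $A'_u\propto J(A_u^\top)^{-1}J^{-1}$ for all such $u$.

For $k=2$ the two representations are isomorphic. For $k\ge3$ the second case would force one of the nonzero forms $\epsilon_k-\epsilon_i-\nu(\epsilon_2-\epsilon_1)$, with $i<k$, to vanish at each split word beginning with $z$. Lemma 3 excludes this as before. So the first case holds, and $A'_y=(A'_z)^{-1}A'_{zy}$ gives the conclusion. \hfill$\square$

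\subsubsection*{Lemma 8}
Every good CRF is rigid.

\subsubsection*{Proof}
Let $\theta'$ imitate a good CRF $\theta$. Primes denote the objects of $\theta'$.

\emph{Step 1: subspaces on which the competitor is invertible.} Let $\mathcal S$ be the span of the messages $\alpha'(\xi)$ of finite contexts. Choose a nonempty word $z$ minimizing the dimension of $W=A'_z\mathcal S$. If $u$ begins with $z$, then $A'_u\mathcal S\subset W$, with equality by minimality. Hence $A'_uW=A'_{uz}\mathcal S=W$, and
\begin{align}
\text{the messages $\alpha'(\xi)$ of the finite words $\xi$ beginning with $u$ span $W$.} \label{span}
\end{align}
Define $\tilde z$ and $\tilde W$ in the same way on the right. In Steps 2 and 3, left contexts are finite and begin with $z$, and right contexts are finite and begin with $\tilde z$.

\emph{Step 2: a limiting comparison.} Fix a word $w$ beginning with $\tilde z$ as in Lemma 4(iii). Since $\psi_w(B_w\beta)=\sigma_w\psi_w(\beta)$, there are right contexts $\eta_+,\eta_-$ such that $\pm\psi_w(\beta(\eta))>0$ for all $\eta$ beginning with $\eta_\pm$.

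Let $u$ be any $A$-split word beginning with $z$. Apply tests in which $\varepsilon\to0$, $\alpha_0\to\alpha_u$ and $\beta_0\to\beta_w$. Along a subsequence, $a,b,o$ are constant, the words $P_j,Q_j$ become long, and the functions in (\ref{test}) converge to $\Phi=c\varphi_u+\psi_w$ with $c\ne0$. For fixed $\xi,\eta$ and large $j$, both CRFs decide $a$ at $(P_j\xi,o,Q_j\eta)$ if $\Phi(\alpha(\xi),\beta(\eta))>0$, and both decide $b$ if this value is negative. Both cases occur: take $\xi=u^m$ with $m$ large, and $\eta=\eta_\pm$.

Let $\alpha'_u=\alpha'(uu\dots)\in W$ and $\beta'_w=\beta'(ww\dots)\in\tilde W$. Write
\[
\exp L'_{ab}(A'_{P_j}\alpha,o,B'_{Q_j}\beta)=(1+e_j)(1+f_j(\alpha))(1+g_j(\beta)),
\]
where $e_j$ is a constant and $f_j,g_j$ are fractional-linear, with $f_j(\alpha'_u)=g_j(\beta'_w)=0$. Their denominators can be taken in a compact set of positive forms. By Lemma 1, $f_j,g_j\to0$. Since both decisions occur, $e_j\to0$. Put
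\[
\zeta_j=|e_j|+\max_{\Sigma\cap W}|f_j|+\max_{\Sigma\cap\tilde W}|g_j| .
\]
Then $\zeta_j>0$ for large $j$. Otherwise $a$ and $b$ would have equal probabilities under $\theta'$ in all these contexts, and the larger of the two labels could never be chosen.

Divide by $\zeta_j$ and extract limits $e,f',g'$ of $e_j,f_j,g_j$. They are not all zero, and $f',g'$ are fractional-linear on $\Sigma\cap W$ and $\Sigma\cap\tilde W$. For all contexts,
\begin{align}
\Phi(\alpha(\xi),\beta(\eta))\cdot\big(e+f'(\alpha'(\xi))+g'(\beta'(\eta))\big)\ge0 . \label{sign}
\end{align}
Take $\xi=u^m$ and $\eta=w^n\eta_\pm$, and let $m\to\infty$ and then $n\to\infty$. This gives $\pm e\ge0$, so $e=0$.

\emph{Step 3: comparison of decay rates.} By Lemma 4(i), there is a left context $\xi_0$ such that $c\varphi_u(\alpha(\xi))$ has a constant nonzero sign for $\xi$ beginning with $\xi_0$. Assume that it is positive; otherwise reverse all signs and use $\eta_+$ below. For $\xi$ beginning with $\xi_0$ and $\eta$ beginning with $\eta_-$, put
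\[
a_m=f'(\alpha'(u^m\xi)),\qquad b_n=-g'(\beta'(w^n\eta)).
\]
By (\ref{span}) and its analogue on the right, we can choose $\xi,\eta$ so that $a_0\ne0$ or $b_0\ne0$. Both sequences tend to zero exponentially. By (\ref{sign}), there are $C_1,C_2>0$ such that
\begin{align}
C_1\rho_u^m>C_2\sigma_w^n\ \Rightarrow\ a_m\ge b_n,\qquad C_1\rho_u^m<C_2\sigma_w^n\ \Rightarrow\ a_m\le b_n . \label{inter}
\end{align}
Letting one index tend to infinity shows that $a_m,b_n\ge0$. It also shows that if one sequence is eventually zero, then so is the other.

The numerator of $a_m$ is a linear form evaluated at $(A'_u)^m\alpha'(\xi)$. Its denominator is comparable to the $m$th power of the spectral radius of $A'_u|_W$. Since $A'_u|_W$ is invertible, the numerator satisfies a linear recurrence which can be run backwards. So it is eventually zero only if it is always zero. The same holds for $b_n$. Thus neither sequence is eventually zero.

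Consequently $\rho'=\limsup a_m^{1/m}$ lies in $(0,1)$, and it is the modulus of an eigenvalue of $A'_u|_W$ divided by the spectral radius. The same holds for $\sigma'=\limsup b_n^{1/n}$ and $B'_w|_{\tilde W}$. By (\ref{inter}), $a_m\le b_n$ for some $n=m\log\rho_u/\log\sigma_w+O(1)$, and $b_n\le a_m$ for some $m=n\log\sigma_w/\log\rho_u+O(1)$. Hence
\[
\frac{\log\rho'}{\log\rho_u}=\frac{\log\sigma'}{\log\sigma_w}.
\]
As $w$ is fixed, the right side lies in a finite set of positive numbers independent of $u$. Lemma 7 gives $A'_y=s_yJA_yJ^{-1}$.

\emph{Step 4: the potentials $U$ and $V$.} For the symbols $y,y'$ in the definition of regularity, $J$ conjugates $\operatorname{diag}(e^{d_a})$ to a multiple of the diagonal matrix $(D'_y)^{-1}D'_{y'}$. The $d_a$ being distinct, $J$ is a permutation matrix times a diagonal matrix. Rename the labels of $\theta'$ accordingly, obtaining a CRF $\theta''$ for which $J$ is diagonal. Let $\pi$ be the permutation such that $\theta'$ decides $\pi(a)$ whenever $a$ wins for $\theta''$.

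By positivity of the entries, $s_y>0$, and we can take the diagonal of $J$ positive. The relation $(T'')^\top D''_y=s_yJT^\top J^{-1}D_y$ shows that $D''_yD_y^{-1}/s_y$ does not depend on $y$. Also,
\[
\prod_{n<N}A''_{y_n}(x_{n+1},x_n)=\frac{J(x_N,x_N)}{J(x_1,x_1)}\prod_{n<N}s_{y_n}A_{y_n}(x_{n+1},x_n).
\]
The factors $s_{y_n}$ cancel in (\ref{crf}). So $\theta''$ is equivalent to a CRF $\theta^*=(V,U,S^*,E^*)$.

If $a$ wins for $\theta$ at a bi-infinite sequence, it wins for both $\theta$ and $\theta^*$ at its long truncations. Imitation then gives $\pi(a)=a$.

\emph{Step 5: the end potentials.} Stars denote the messages of $\theta^*$. Suppose that $E^*-E$ is not constant, and take split words $u,w$. By Zariski density there is a finite $\eta$ with $\psi_w(\beta(\eta))\ne\psi_w(\beta^*(\eta))$. Choose $\beta_0$ with $\psi_w(\beta_0)$ strictly between these values. Take $\alpha_0$ close to $\alpha_u$, take $\xi=u^m$ with $m$ large, and apply the test with small $\varepsilon$.

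By (\ref{test}), at $(P\xi,o,Q\eta)$ one of $a,b$ wins for $\theta$ and the other wins for $\theta^*$. By imitation, $\pi$ maps one of these labels to the other, so it fixes neither. But $\psi_w$ is not constant on $K_+$, so for small $\varepsilon$ we have $|\Phi|\ge\varepsilon$ somewhere on $K_-\times K_+$. Then $a$ or $b$ wins at a bi-infinite sequence, contradicting Step 4.

Thus $E^*-E$ is constant. Exchanging the two sides, and using $|c|>\rho_u/2$, shows that $S^*-S$ is constant. So $\theta^*$ is equivalent to $\theta$. \hfill$\square$

\medskip
The main result now follows.

\subsubsection*{Proposition 1}
Let $\Omega$ and $\Lambda$ be finite sets with at least two elements.
\begin{enumerate}[label=(\roman*)]
\item A CRF without ties is local, and it is imitated by all nearby CRFs.
\item Outside a meagre set, every CRF which is not local is rigid.
\item Outside a Lebesgue null set, every CRF with a simple tie is rigid.
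\item If $k=2$, then outside a Lebesgue null set every CRF with a tie is rigid.
\end{enumerate}

\subsubsection*{Proof}
(i) By compactness, the winner has a margin bounded below over all bi-infinite sequences. By Lemma 1, for large $R$ the winner is unchanged if we perturb $\theta$ slightly and alter or truncate the observations beyond distance $R$.

(ii) The set $\mathcal L$ of local CRFs is open, so its boundary is nowhere dense. Each $\mathcal N_\iota$ is relatively closed in an open set. If $\mathcal N_\iota\setminus\overline{\mathcal L}$ were somewhere dense, it would therefore contain a ball. Lemmas 6(ii) and 5 exclude this. So, outside a meagre set, every nonlocal CRF is good, and Lemma 8 applies.

(iii) Fix a test and a coordinate direction. The points of $\mathcal N_\iota$ which are not density points of $\mathcal N_\iota$ along that direction form a Borel set. It is null, by Lebesgue's density theorem and Fubini's theorem. By Lemmas 6(i) and 5, a regular CRF which has a simple tie and is not good lies in one of these countably many sets. Lemma 8 concludes.

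(iv) There are countably many $\mathbf y$ whose two contexts are eventually periodic. For each of them, the equation $L_{12}(\mathbf y)=0$ defines a null set, by Lemma 1. Discard these sets, and the CRFs with two equal numbers $h_y$. Then argue as in (iii), with the direction of Lemma 6(iii). \hfill$\square$

\subsection{Large vocabularies in natural language processing}

Local CRFs exist for every alphabet. It suffices that, for each symbol, the largest entry of $U(\cdot,y)$ exceeds the others by more than $2(\max V-\min V)$. In that case no word is ambiguous. Tagging problems are of the opposite kind: the vocabulary is large and contains words with many degrees of ambiguity. We show that this leads to rigidity. We regard the vectors $U(\cdot,y)$ as points of the space $\mathcal H$ of vectors of $\mathbb R^k$ modulo constants.

\subsubsection*{Proposition 2}
Fix $V,S,E$ with $T$ invertible. There are $\varepsilon,R>0$, depending only on $V$, such that the following statements hold.
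\begin{enumerate}[label=(\roman*)]
\item Let $\Lambda$ be finite. For almost every $U$ whose vectors $U(\cdot,y)$ are $\varepsilon$-dense in the ball of radius $R$ about $0$ in $\mathcal H$, every CRF imitating $\theta$ is equivalent to $\theta$.
\item If the vectors $U(\cdot,y)$ are drawn independently from a fixed positive density on $\mathbb R^k$, this conclusion holds with probability at least $1-Ce^{-c|\Lambda|}$, for some constants $C,c>0$.
\item If $\Lambda$ is an arbitrary set and $y\mapsto U(\cdot,y)$ maps it onto $\mathcal H$, the conclusion holds without exception.
\end{enumerate}

\subsubsection*{Proof}
The map $\chi(x)=\log(Te^x)$ is a homeomorphism of $\mathcal H$ onto an open subset. Let $\mathcal B$ be a closed ball in its image, with centre $\chi(0)$ and radius $r$. Let $\alpha^\circ$ be the Perron vector of $T^\top$, and put $x^\circ=(0,0,-1,\dots,-1)$. For large $R$ and small $\varepsilon$, the density assumption provides:
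\begin{itemize}
\item a symbol $o$ with $U(\cdot,o)$ at distance less than $r/2$ from $x^\circ-\log\alpha^\circ-\chi(0)$;
\item a symbol $y_1\ne o$ with $U(\cdot,y_1)$ so small that, for $\xi=y_1y_1\dots$, the point $\log\alpha(\xi)$ is within $r/2$ of $\log\alpha^\circ$;
\item for every $x\in\mathcal B$, a symbol $y\ne o$ with $\chi^{-1}(x)-U(\cdot,y)\in\mathcal B$.
\end{itemize}
Iterating the third property and using Lemma 1, every $x\in\mathcal B$ equals $\log\beta(\eta)$ for an infinite $\eta$ avoiding $o$. Apply this to $x=x^\circ-U(\cdot,o)-\log\alpha(\xi)$, which lies in $\mathcal B$. Then $(\xi,o,\eta)$ is a tie between labels $1$ and $2$ only. The symbol $o$ occurs once, so $\partial L_{12}/\partial U(1,o)=1$. For large $R$, every label also wins at some sequence, so the permutation in the definition of rigidity is the identity.

The proof of Proposition 1(iii), carried out in the space of $U$, now gives (i). For (ii), it suffices that the sample meets each of finitely many fixed open sets.

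For (iii), take any finite set of symbols. Enlarge it to a finite alphabet on which the CRF is regular and the density assumption holds. Add a further symbol $o$ as above. By surjectivity, we can choose $o$ so that $U(1,o)$ runs through an interval while the other coordinates are fixed. Lemmas 6(i) and 5 show that almost every choice gives a good CRF. By Lemma 8, any imitator has the same posterior as $\theta$ on all sequences over the initial finite set, which was arbitrary. \hfill$\square$

\medskip
These results have a consequence for training. Let $\theta$ be rigid, and suppose that some label wins at every position of every finite sequence. This last condition excludes only a null and meagre set. Draw the observations from any law of finite mean length which charges every finite sequence, and draw the labels from $p_\theta$. A CRF whose MPM classifier attains the minimal mean number of errors must take the same decisions as $\theta$ everywhere. It is therefore equivalent to $\theta$, up to the names of unused labels. At such $\theta$, the population criterion of maximum labelwise accuracy \citep{gross2006} identifies the same posterior as the conditional likelihood. Likewise, a CRF or an HMC which copies exactly the hard labels of a rigid tagger also copies its probabilities.

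\section{Conclusion and perspectives}

Equality of posteriors is sufficient for two models to have the same Bayesian classifier. We proved that, for generic homogeneous linear-chain CRFs and the MPM classifier, it is also necessary, up to unused labels, unless the classifier reduces to a sliding window. In the rigid case, the decisions determine the CRF, and the construction of \citet{azeraf2021} then turns it into an HMC. Classifier, CRF and HMC thus carry the same information about the labels given the observations.

Some questions are left open. For three or more labels, the full alternative is proved in the sense of Baire category. In the sense of Lebesgue measure, we have not treated the nonlocal CRFs which have no simple tie. The proof also gives no bound on the length of the sequences needed to recover the potentials to a given precision. Finally, it would be interesting to extend the alternative to pairwise Markov chains \citep{pieczynski2003} and to chains with additional latent states. This would tell exactly when these models classify strictly better than every HMC.

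\end{document}
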